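# ONE COUNT SUFFICES: A SHORT PROOF OF FDR CONTROL FOR GLADE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The out-of-distribution test GLADE learns and selects a score using the observations it tests, yet controls the false discovery rate (FDR) in finite samples. Existing proofs of such guarantees pass through positive regression dependence, a stopped martingale, or a leave-one-out identity. We give a proof that needs none of these. Swap one test score with each calibration score in turn, and consider the lowest score at which that hypothesis is rejected. This one score bounds both the number of rejecting arrangements and the contribution of each, and the two bounds multiply to the required constant. Taking expectations gives $\mathrm{FDR}\le\alpha m_0/m$ under the original assumption. The proof allows ties and invokes no outside result.

## 1 INTRODUCTION

Conformal outlier testing ranks each test score among the scores of known inliers, then applies the Benjamini–Hochberg (BH) procedure to the resulting p-values (Benjamini & Hochberg, 1995; Bates et al., 2023). GLADE (Anonymous, 2026) does this with a score fitted and selected on the pooled calibration and test data. The main validity theorem of that paper, its Theorem 1, asserts FDR control whenever the inliers are conditionally exchangeable.

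The difficulty lies in the denominator of the false discovery proportion. All p-values share one calibration sample, so the number of rejections depends on the data that calibrate any given test. The GLADE paper resolves this by citing two theorems: conformal p-values are positively regression dependent on the nulls (PRDS), and BH is valid under PRDS. The shortest earlier proof we know instead builds a symmetric substitute for the denominator and proves that the two agree upon rejection. Our aim is to show that no substitute is needed.

**Contributions.** The FDR bound is known, and our contribution is its proof.

1. **A deterministic inequality.** We reduce FDR control to an inequality about $n+1$ arrangements of a fixed score vector. Its proof is the usual count for a single conformal p-value, followed by one monotonicity observation.
2. **The theorem at full strength.** We cover the entire algorithm, including cross-fitting, selection, refitting and tie-breaking, with no added assumption.
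3. **A step removed.** We give an example in which the leave-one-out identity is false while our argument still applies. The identity is therefore not hidden in the new proof.

**Related work.** (1) **Positive dependence.** Bates et al. (2023) prove PRDS for fixed scores, and Marandon et al. (2024) extend it to symmetrically learned scores. FDR control then follows from Benjamini & Yekutieli (2001). See also Angelopoulos et al. (2025, Theorem 10.4) and, for smoothed p-values, Deng & Fu (2026). We borrow two observations from this line of work: symmetric learning preserves exchangeability, and exchanging a test score for a higher calibration score cannot increase any p-value. We use the second pointwise, without converting it into a property of conditional distributions.

(2) **Martingales and leave-one-out arguments.** Weinstein et al. (2017) and Mary & Roquain (2022) treat the rejection threshold as a stopping time. Leave-one-out proofs are given by Marandon et al. (2024, Theorem 3.4) and Jin & Candès (2023), with e-value versions in Lee & Ren (2024) and Lee et al. (2026). Choi (2026) treats tied scores for independent samples. We take the leave-one-out proof as our benchmark and compare it with ours in Appendix B.

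(3) **Self-consistency and counting.** The two properties of BH that we use were isolated by Blanchard & Roquain (2008). Our choice of the lowest rejected score is a finite version of the idea behind their Lemma 3.2(i), which they apply to independent p-values. Given the monotonicity in (1), our inequality can also be read as an instance of that lemma for a uniformly random swap. Counting scores that are at least as extreme as a given one is the classical argument for conformal validity (Vovk et al., 2005). We have not seen these ingredients combined into the direct proof given here.

## 2 CONFORMAL TESTING WITH A LEARNED SCORE

### 2.1 Problem setup

Let $\mathcal C$ index $n$ calibration inliers, and let a disjoint set $\mathcal T$ index $m$ test observations. We call $X=(X_i)_{i\in\mathcal C\cup\mathcal T}$ the *pool*. The test inliers form a fixed, unknown set $\mathcal H_0\subseteq\mathcal T$ of size $m_0$. Training inliers $\mathcal D_{\rm tr}$ and labeled auxiliary outliers $\mathcal D_{\rm aux}$ are also available.

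For scores $s=(s_i)_{i\in\mathcal C\cup\mathcal T}$ in any totally ordered set, define

$$p_\ell(s)=\frac{1+|\{c\in\mathcal C:s_c\ge s_\ell\}|}{n+1},\qquad \ell\in\mathcal T. \tag{1}$$

Fix $\alpha\in(0,1)$ and put $L_r=\{\ell\in\mathcal T:p_\ell\le\alpha r/m\}$. BH rejects $\mathcal R(s)=L_{r^\star}$, where $r^\star$ is the largest $r\in\{0,\dots,m\}$ with $|L_r|\ge r$. Two facts are immediate:

- **(a)** If $j\in\mathcal R$, then $p_j\le\alpha|\mathcal R|/m$, because $r^\star\le|\mathcal R|$.
- **(b)** Lowering p-values cannot shrink $\mathcal R$, because every $L_r$, and hence $r^\star$, can only grow.

The false discovery proportion is $\sum_{j\in\mathcal H_0}f_j(s)$, where

$$f_j(s)=\frac{\mathbf 1\{j\in\mathcal R(s)\}}{1\vee|\mathcal R(s)|}.$$

### 2.2 The GLADE procedure

We recall the algorithm of Anonymous (2026). Its internal randomness $U$ is independent of the data.

**Step 1. Local scores.** A router fitted on $\mathcal D_{\rm aux}$ supplies category weights $A_h(x)$. Given a global anchor score $G$, a classifier $g_h$ is trained with weights $A_h$ to separate $\mathcal D_{\rm tr}$ from the pool. The local score is $\sum_h A_h(x)\,g_h(G(x),x)$.

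**Step 2. Selection.** The candidates mix the anchor and the local score, with a weight $\lambda$ from a finite grid. In each repeat of cross-fitting, held-out pooled scores are ranked against held-out training scores, and BH is applied to these pseudo-p-values. A weight $\widehat\lambda$ is chosen from the rejection counts, using a variability penalty and a minimum-gain rule.

**Step 3. Testing.** The chosen candidate is refitted on all the data, giving a function $\widehat S$. Set $S_i=(\widehat S(X_i),E_i)$, ordered lexicographically, where the tie-breaking marks $E_i$ are i.i.d. uniform and independent of everything else. The output is $\mathcal R(S)$.

The algorithm's specification includes five implementation rules, which we paraphrase. With $(\mathcal D_{\rm tr},\mathcal D_{\rm aux},U)$ held fixed:

- **(D1)** The router ignores calibration/test roles and acts on each row separately.
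- **(D2)** Fold labels follow their rows when the pool is reordered, and all candidates share the folds.
- **(D3)** Reordering a learner's training rows leaves its fit unchanged. Reordering its queries reorders its outputs accordingly.
- **(D4)** The weight $\widehat\lambda$ is a function of the cross-fitted rejection counts.
- **(D5)** The final fit sees the pool only as a multiset and acts on each row separately.

## 3 THEORY: VALIDITY FROM A SINGLE COUNT

### 3.1 Finite-sample validity

The only probabilistic hypothesis is the one made in the GLADE paper.

**Assumption 1 (Exchangeable inliers).** *The family $(X_i)_{i\in\mathcal C\cup\mathcal H_0}$ is exchangeable given $\mathcal D_{\rm tr}$, $\mathcal D_{\rm aux}$, the test states and $(X_\ell)_{\ell\in\mathcal T\setminus\mathcal H_0}$.*

**Theorem 1 (FDR control; Anonymous, 2026, Theorem 1).** *Under Assumption 1, GLADE satisfies*

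$$\mathrm{FDR}=\mathbb E\left[\frac{|\mathcal R(S)\cap\mathcal H_0|}{1\vee|\mathcal R(S)|}\right]\le\frac{\alpha m_0}{m}\le\alpha,$$

*where the expectation covers the data and all randomization. The bound also holds if the tie-breaking marks are omitted.*

### 3.2 The swap inequality

Write $s^{ij}$ for $s$ with coordinates $i$ and $j$ exchanged, so that $s^{jj}=s$. Theorem 1 is the expectation of the following deterministic statement.

**Lemma 1 (Swap inequality).** *For every score vector $s$, with or without ties, and every $j\in\mathcal T$,*

$$\sum_{i\in\mathcal C\cup\{j\}}f_j(s^{ij})\le\frac{\alpha(n+1)}{m}. \tag{2}$$

Suppose BH makes $r$ rejections when $j$ holds the lowest score at which it is rejected. Fact (a) then allows at most $\alpha(n+1)r/m$ nonzero terms in (2). Fact (b) makes each of them at most $1/r$, so $r$ cancels. Appendix A gives the complete proofs.

## 4 DISCUSSION

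For $m=1$, Theorem 1 is the validity of one conformal p-value, so every proof must establish at least that much. Our argument shows that passing from one test to $m$ tests costs only a monotonicity comparison. Learning and selection enter solely through the fact that swapping two inliers preserves the law of the scores. The power results of the GLADE paper, its Theorems 2–4, are separate statements and are not treated here.

## A PROOFS OF THE MAIN RESULTS

We check the symmetry of the algorithm, prove the swap inequality, and take expectations.

### A.1 Symmetry of the scores

This routine check is common to all the approaches discussed above. It follows Anonymous (2026, Proposition B.1) and is included to keep the proof self-contained.

**Proposition A.1 (Swap invariance).** *Under Assumption 1, $S^{ij}$ has the same law as $S$ for all $j\in\mathcal H_0$ and $i\in\mathcal C\cup\{j\}$.*

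*Proof.* Exchange $(X_i,E_i)$ with $(X_j,E_j)$, keeping all other inputs fixed. By Assumption 1 and the independence of $U$ and the i.i.d. marks, this preserves the joint law of the inputs. It remains to check that the new output is $S^{ij}$.

Routing weights and fold labels follow their rows, by (D1) and (D2). In each fold the anchor, and then each local classifier, therefore receives the same training multiset and returns the same fit, by (D3). So the held-out training scores are unchanged, while the held-out pooled scores and their pseudo-p-values are permuted. BH counts ignore order, so $\widehat\lambda$ is unchanged by (D4), and $\widehat S$ is unchanged by (D5). The new score vector is thus $S^{ij}$, with or without the marks. □

### A.2 The count and the proof of FDR control

*Proof of Lemma 1.* Put $B=\mathcal C\cup\{j\}$. In $s^{ij}$, hypothesis $j$ has score $s_i$, the calibration scores are $(s_b)_{b\in B\setminus\{i\}}$ up to order, and the other test scores are those of $s$.

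Only indices in $W=\{i\in B:j\in\mathcal R(s^{ij})\}$ contribute to (2), so assume $W\neq\varnothing$. Choose $k\in W$ with the smallest score $s_k$, and let $r=|\mathcal R(s^{kj})|\ge1$. By the choice of $k$, formula (1) and fact (a),

$$|W|\;\le\;|\{b\in B:s_b\ge s_k\}|\;=\;(n+1)\,p_j(s^{kj})\;\le\;\frac{\alpha(n+1)\,r}{m}. \tag{3}$$

For $i\in W\setminus\{k\}$, passing from $s^{kj}$ to $s^{ij}$ weakly raises the score of $j$, from $s_k$ to $s_i$, and weakly lowers one calibration score, from $s_i$ to $s_k$. No p-value in (1) increases, so $|\mathcal R(s^{ij})|\ge r$ by fact (b). The sum in (2) is therefore at most $|W|/r\le\alpha(n+1)/m$. □

*Proof of Theorem 1.* By Proposition A.1 and then Lemma 1,

$$\mathrm{FDR}=\sum_{j\in\mathcal H_0}\mathbb E f_j(S)=\sum_{j\in\mathcal H_0}\mathbb E\left[\frac1{n+1}\sum_{i\in\mathcal C\cup\{j\}}f_j(S^{ij})\right]\le\frac{\alpha m_0}{m}.\qquad\square$$

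## B SUPPLEMENTARY COMPARISONS

Nothing in this appendix is needed for Theorem 1.

### B.1 Comparison with earlier proofs

**PRDS and martingales.** The PRDS proof establishes super-uniformity, then positive regression dependence, and then the validity of BH under that dependence. The martingale proof rewrites BH as a stopping rule, builds a reverse filtration, verifies a supermartingale inequality and applies optional stopping.

**Leave-one-out.** In the most economical form we know, this proof fixes a null $j$, sets $B=\mathcal C\cup\{j\}$, and takes four steps.

1. Define new p-values $q_j=0$ and $q_\ell=|\{b\in B:S_b\ge S_\ell\}|/(n+1)$ for $\ell\ne j$. Let $K$ be their BH rejection count, which is symmetric in the scores indexed by $B$.
2. Prove that $|\mathcal R(S)|=K$ whenever $j$ is rejected. This requires comparing $q_\ell$ with $p_\ell$ in the two cases $S_\ell\le S_j$ and $S_\ell>S_j$. It also requires showing that lowering already rejected p-values leaves the BH count unchanged.
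3. Condition on the other test scores and on the multiset of scores indexed by $B$. This fixes $K$ and preserves exchangeability.
4. Prove by counting ranks that $p_j$ is conditionally super-uniform, and apply this at level $\alpha K/m$.

Our proof keeps the rank count of step 4, which is display (3). A finite average takes the place of step 3. The main saving is that one monotonicity comparison replaces steps 1 and 2. There is no second family of p-values, no case analysis of the other test scores, and no stability lemma for BH.

### B.2 Why the leave-one-out identity is not used implicitly

Give the hypotheses fixed weights $w_\ell\ge0$ summing to $m$, and redefine $L_r=\{\ell:p_\ell\le\alpha w_\ell r/m\}$ (Genovese et al., 2006). Fact (b) is unchanged, and fact (a) holds with $\alpha w_j$ in place of $\alpha$. With that one substitution, Appendix A proves

$$\mathrm{FDR}\le\frac{\alpha}{m}\sum_{j\in\mathcal H_0}w_j.$$

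This bound is also available through PRDS (Blanchard & Roquain, 2008, Theorem 4.1). The identity in step 2, however, now fails for every symmetric choice of $K$.

**Example B.1 (No symmetric denominator).** Take $n=3$, $m=2$, $\alpha=2/3$ and $w=(3/2,1/2)$. The two thresholds defining $L_r$ are $r/2$ and $r/6$.

| Calibration scores | Test scores | p-values | Rejected |
|---|---|---|---|
| $1,2,5$ | $3,\ 4$ | $1/2,\ 1/2$ | first only |
| $1,2,3$ | $5,\ 4$ | $1/4,\ 1/4$ | both |

The rows differ by swapping the first test score with a calibration score, so a symmetric $K$ takes the same value on both. The first hypothesis is rejected in both rows, yet the rejection counts are $1$ and $2$. Our argument is unaffected, because it requires only that the count not decrease.
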